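# Iterated FAST: the exact sample complexity of near-optimal scenario design for high-dimensional problems of bounded aspect ratio

Claude

*Autonomous unpublished manuscript*

**Abstract:** The FAST algorithm of Carè et al. (2011) certifies a design by moving it towards a known robustly feasible point. This detuning needs a number of scenarios that can be chosen independently of the dimension $d$, but its cost has no a priori bound. We repeat the detuning $k$ times on the same scenarios, correcting its direction each time. Under the assumptions of FAST, we prove a cost guarantee together with a feasibility bound that reduces to the original one for $k=1$. Suppose further that every constraint set contains a unit disk, centered at the known point and orthogonal to the cost vector, and lies in the coaxial cylinder of radius $\kappa$. Then $k=\lceil\kappa^2/\tau^2\rceil$ detunings always secure a fraction $1/(1+\tau)$ of the best robust cost improvement. The sample size is given by the classical scenario formula with $k$ in place of $d$. On this class, for all sufficiently large $d$, no data-driven algorithm with the same guarantees can save even one scenario.

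*Keywords:* scenario approach, convex optimization, sample complexity, suboptimality, minimax optimality.

## 1. INTRODUCTION

Design under uncertainty often leads to an *uncertain convex program*

$$\mathrm{UP}:\quad \min_{x\in\mathbb R^d} c^Tx\quad\text{subject to: } x\in\mathcal X_\delta .$$

Here $c\neq0$, each $\mathcal X_\delta$ is closed and convex, and $\delta\in\Delta$ is random with law $\mathbb P$. The scenario approach (Calafiore and Campi (2006)) draws independent scenarios $\delta^{(1)},\dots,\delta^{(N)}$ and solves

$$\mathrm{SP}_N:\quad \min_x c^Tx\quad\text{subject to: } x\in\bigcap_{i=1}^N\mathcal X_{\delta^{(i)}} .$$

Its solution never costs more than the robust solution, which satisfies all constraints. To keep its violation probability below $\epsilon$ with confidence $1-\beta$, one needs $N$ of order $\frac1\epsilon(d+\ln\frac1\beta)$, see Campi and Garatti (2008).

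FAST (Carè et al. (2011); see Carè et al. (2014) for the min-max version) avoids the product $d/\epsilon$ when a point $\bar x\in\bigcap_\delta\mathcal X_\delta$ is known. It solves a small program $\mathrm{SP}_{N_1}$, and then *detunes* the solution towards $\bar x$ until $N_2\approx\frac1\epsilon\ln\frac1\beta$ further constraints hold. Its main theorem concerns feasibility only, and the output may be hardly better than $\bar x$. This paper asks how many scenarios are needed when the loss is prescribed in advance.

Several lines of work bear on this question.

- Probabilistic scaling (Mammarella et al. (2022)) certifies a scaled set of given shape.
- Complexity-based results (Campi and Garatti (2018), Garatti et al. (2023), Calafiore (2026)) replace $d$ by the number of scenarios that determine the solution. For $\mathrm{SP}_N$, this number can be $d$.
- Decision scaling (Choi et al. (2026)) saves scenarios as $\epsilon\to0$, under assumptions on the tails of $\mathbb P$.
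- Sequential methods (Polyak and Tempo (2001), Oishi (2007)) test each iterate on fresh scenarios. Their standard worst-case bounds multiply the number of updates by the length of a test.
- Margin bounds are the closest to our work. Lauer (2023) gives dimension-free sample sizes for structured constraints. His main bound is quadratic in $1/\epsilon$, and he notes that faster rates are possible. In classification, Hanneke and Kontorovich (2021) obtain the optimal order by treating the perceptron as a stable compression scheme.

Thus a dimension-free sample size, quadratic in an inverse margin, is to be expected. Our contribution is a finite-sample formula for general convex constraints that extends the theorem of FAST, together with a converse for *all* algorithms. On the class described in the abstract, and in high dimension, the two agree exactly.

### 1.1 New idea behind Iterated FAST

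The constraint that stops a detuning also indicates a better direction. We tilt the search ray away from that constraint and detune again, on the *same* scenarios. Each round depends on only one more scenario, so $k$ rounds have the statistical cost of $k$ optimization variables. Yet they compete with all feasible points in a tube around the initial ray, whose radius grows as $\sqrt k$.

The two ingredients are known. The statistical one is the theory of statistically equivalent blocks (Tukey (1947), Fraser (1951)). The update is a relaxation, or perceptron, step (Agmon (1954), Novikoff (1962)) in the radial form of Renegar (2016) and Grimmer (2018). The converse adapts the orthogonal construction used for oracle lower bounds (Nemirovski and Yudin (1983), Drori and Teboulle (2016)) to algorithms that receive entire, randomly drawn constraints.

### 1.2 Organization of the paper

Section 2 fixes the setting. Section 3 states the algorithm and the theorems, and discusses them. Section 4 contains the proofs, and Section 5 an example.

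## 2. BACKGROUND MATERIAL ON THE SCENARIO APPROACH AND FAST

We work under the hypotheses of FAST. As usual, all maps and events are taken to be measurable.

**Assumption 1.** A point $\bar x\in\bigcap_{\delta\in\Delta}\mathcal X_\delta$ is known. The intersection of any nonempty finite family of sets $\mathcal X_\delta$ has nonempty interior, and $c^Tx$ has a unique minimizer on it. $*$

**Definition 2.** The *violation probability* of $x$ is $V(x)=\mathbb P\{\delta:x\notin\mathcal X_\delta\}$. The *gain* of $x$ is $G(x)=c^T(\bar x-x)$. $*$

Write
$$B_\epsilon^{N,k}=\sum_{i=0}^{k-1}\binom Ni\epsilon^i(1-\epsilon)^{N-i},$$
which equals $1$ if $k>N$. By Theorem 1 of Campi and Garatti (2008), the solution $x_N^*$ of $\mathrm{SP}_N$ satisfies
$$\mathbb P^N\{V(x_N^*)>\epsilon\}\le B_\epsilon^{N,d}. \tag{1}$$
Theorem 3 of Carè et al. (2011) rests on the following bound for the output $x_F$ of FAST:
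$$\mathbb P^{N_1+N_2}\{V(x_F)>\epsilon\}\le(1-\epsilon)^{N_2}B_\epsilon^{N_1,d}. \tag{2}$$

From now on we translate coordinates so that $\bar x=0$. Norms are Euclidean, $\Pi$ is the orthogonal projection onto $c^\perp$, and
$$\mathbb D(r)=\{h\in c^\perp:\|h\|\le r\}.$$
Directions $y$ are normalized by $G(y)=1$. The *reach* of a constraint along $y$ is
$$T_\delta(y)=\sup\{t\ge0:ty\in\mathcal X_\delta\}.$$
If the reach is finite, we can separate $\mathcal X_\delta$ from the ray $\{ty:t>T_\delta(y)\}$. This gives a *supporting vector* $a\ne0$ with
$$a^Ty\ge0,\qquad a^Tx\le T_\delta(y)\,a^Ty\quad\text{for all }x\in\mathcal X_\delta. \tag{3}$$
We fix one such vector for each pair $(\delta,y)$, scaled so that $\|\Pi a\|=1$ unless $\Pi a=0$. For a constraint $f(x,\delta)\le0$ with $f$ finite and convex in $x$ and $f(0,\delta)<0$, a rescaled subgradient at $T_\delta(y)y$ will do.

## 3. ITERATED FAST

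### 3.1 Iterated FAST algorithm

- INPUT:
  - integers $N_1\ge d$ and $N_2\ge k\ge1$;
  - a cost tolerance $\tau\ge0$ and an extra step length $\eta\ge0$.

(1) Draw $N_1+N_2$ independent scenarios.

(2) Solve $\mathrm{SP}_{N_1}$ on the first $N_1$ of them. If $x^*_{N_1}=0$, return $0$. Otherwise set $y_1=x^*_{N_1}/G(x^*_{N_1})$.

(3) For $j=1,\dots,k$:

- *Detune.* Set $t_j=\min_{i\le N_1+N_2}T_{\delta^{(i)}}(y_j)$ and $x_j=t_jy_j$. The *pivot* is the minimizing scenario of smallest index.
- *Tilt.* With $a_j$ the supporting vector of the pivot along $y_j$, set
$$y_{j+1}=y_j-s_j\Pi a_j,\qquad s_j=\eta+\frac{\tau}{1+\tau}\,a_j^Ty_j .$$

- OUTPUT:
  - $x^*$, the first of $x_1,\dots,x_k$ with the largest gain.

We also allow $N_1=0$. Step (2) is then skipped, and $y_1$ is any direction fixed before sampling. Let $\mathcal F$ denote the intersection of all $N_1+N_2$ sampled sets.

**Theorem 3.** Let Assumption 1 hold.

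(a) For every $\epsilon\in(0,1)$,
$$\mathbb P^{N_1+N_2}\{V(x^*)>\epsilon\}\le(1-\epsilon)^{N_2}B_\epsilon^{N_1,d}+\sum_{i=1}^{k-1}\binom{N_2}i\epsilon^i(1-\epsilon)^{N_2-i}\le B_\epsilon^{N_2,k}. \tag{4}$$

(b) For every sample, $x^*\in\mathcal F$. If $N_1\ge d$, its cost is at most that of FAST on the same sample. Moreover, let $r\ge0$ satisfy $\mathbb D(r)\subseteq\mathcal F$. Then
$$G(x^*)\ge\frac{G(x)}{1+\tau}$$
for every $x$ with $G(x)>0$ such that
$$x+\mathbb D(\eta G(x))\subseteq\mathcal F,\qquad\|x-G(x)y_1\|\le\sqrt k\,\big(\tau r+\eta G(x)\big). \tag{5}$$
$*$

For $k=1$ the algorithm is FAST, and (4) is (2). For $\eta=0$, condition (5) describes all points of $\mathcal F$ in a tube of radius $\tau r\sqrt k$ around the initial ray.

To state the converse, write $x=(t,u)\in\mathbb R\times\mathbb R^{d-1}$ with $G(x)=t$. Let $d\ge2$, $\kappa\ge1$, $\tau>0$ and $N\ge1$.

**Definition 4.** The class $\mathcal P(d,\kappa)$ consists of the uncertain programs that satisfy Assumption 1 and
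$$\{0\}\times\{\|u\|\le1\}\ \subseteq\ \mathcal X_\delta\ \subseteq\ \mathbb R\times\{\|u\|\le\kappa\}\qquad\text{for all }\delta.$$
An *algorithm* is any map, possibly randomized, from a list of $N$ sampled sets to a point $\hat x$. It may depend on all numerical parameters, but it has no other access to $\Delta$ or $\mathbb P$.

An algorithm is *$\gamma$-accurate* if, on every program in $\mathcal P(d,\kappa)$, with probability at least $1-\gamma$,
$$(1+\tau)G(\hat x)\ge\sup\Big\{G(x):x\in\bigcap_{\delta\in\Delta}\mathcal X_\delta\Big\}. \tag{6}$$
The best achievable failure probability is
$$\beta_\gamma(d,\kappa)=\inf_{\gamma\text{-accurate algorithms}}\ \sup_{\mathcal P(d,\kappa)}\ \Pr\{V(\hat x)>\epsilon\}.\qquad *$$

Up to rotation and scaling, this class includes every program under Assumption 1 whose constraints lie between two balls centered at $\bar x$ with ratio of radii $\kappa$.

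**Theorem 5.** Let $k=\lceil\kappa^2/\tau^2\rceil$ and $\gamma\in[0,1)$.

(a) $\beta_\gamma(d,\kappa)\le B_\epsilon^{N,\min\{d,k\}}$, and a $0$-accurate algorithm meets this bound.

(b) With the other parameters fixed,
$$\lim_{d\to\infty}\beta_0(d,\kappa)=B_\epsilon^{N,k},\qquad\lim_{\kappa\to\infty}\beta_0(d,\kappa)=B_\epsilon^{N,d}.$$
For $\gamma>0$, the corresponding lower limits are at least $(1-\gamma e^{k-1})B_\epsilon^{N,k}$ and $(1-\gamma e^{d-1})B_\epsilon^{N,d}$.

(c) For all $d$ and $\kappa$, $\beta_\gamma(d,\kappa)\ge(1-\gamma)(1-\epsilon)^N$. If $\epsilon\le\frac13$, $\gamma\le\frac12$ and $\beta_\gamma(d,\kappa)\le\frac18$, then
$$N\ge\frac{\min\{d,k\}-1}{48\,\epsilon}.\qquad *$$

**Corollary 6.** Fix $\epsilon,\beta\in(0,1)$, $\kappa$ and $\tau$. For all sufficiently large $d$, the least sample size with which a $0$-accurate algorithm can ensure $\Pr\{V(\hat x)>\epsilon\}\le\beta$ on $\mathcal P(d,\kappa)$ is exactly
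$$\min\big\{N:\ B_\epsilon^{N,\lceil\kappa^2/\tau^2\rceil}\le\beta\big\}.$$
Iterated FAST attains it with $N_1=0$, $y_1=(1,0)$ and $\eta=0$. $*$

The proofs are in Section 4.

### 3.2 Discussion

*Selection of $k$, $\tau$ and $\eta$*

Suppose $r>0$, and let $D$ be a bound on $\|x-G(x)y_1\|$ at an optimal point $x$ of $\mathcal F$. With $k=1$, Theorem 3 bounds the loss of FAST by the factor $1+D/r$. With $k$ rounds, $\eta=0$ and $\tau=D/(r\sqrt k)$, the factor becomes $1+D/(r\sqrt k)$. The purpose of the first stage is to make $D$ small.

If $r=0$, as may happen when $\bar x$ lies on the boundary of $\mathcal F$, one takes $\eta>0$ and competes with interior points. Feasibility holds for any choice of $\tau$ and $\eta$.

*Computing $N_2$*

One can solve $B_\epsilon^{N_2,k}\le\beta$ numerically. By Alamo et al. (2015), it suffices that
$$N_2\ge\frac1\epsilon\Big(k-1+\ln\frac1\beta+\sqrt{2(k-1)\ln\frac1\beta}\Big). \tag{7}$$
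For $\epsilon=0.01$ and $\beta=10^{-9}$, FAST uses $N_2=2062$. By (7), $3488$ scenarios suffice to halve the term $D/r$ ($k=4$), and $6066$ suffice to divide it by four ($k=16$).

*Advantages with Iterated FAST*

- **One large program only.** After step (2), each round consists of a one-dimensional search and a vector update.
- **Additive sample size.** With $N_1=Kd$, the total is $Kd+O\big(\frac1\epsilon(k+\ln\frac1\beta)\big)$.

*Scope of the optimality*

Exactness is proved for the Euclidean class $\mathcal P(d,\kappa)$, in the two limits of Theorem 5(b). It changes little if (6) is required only with very high probability: for $k=9$ and $\gamma=10^{-9}$, the factor $1-\gamma e^{k-1}$ exceeds $1-3\cdot10^{-6}$.

For arbitrary $d$ and $\kappa$, with $\epsilon\le\frac13$, $\gamma\le\frac12$ and $\beta\le\frac18$, parts (a) and (c) determine the sample size only up to a universal factor.

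The limit $\kappa\to\infty$ shows that some geometric restriction is necessary. Without one, securing any fixed fraction of the robust gain on every sample takes the full classical sample size.

## 4. PROOFS

### 4.1 Proof of Theorem 3(a)

Condition on the first $N_1$ scenarios. Assume for now that the algorithm does not stop in step (2).

To handle ties, generate the second sample as follows. Draw $N_2$ independent pairs $(\delta,v)$ from $Q=\mathbb P\times\mathrm{Unif}[0,1]$, and list them by increasing $v$. The listed scenarios are independent with law $\mathbb P$. Let $\prec_j$ order pairs lexicographically by $(T_\delta(y_j),v)$.

Let $\xi_j$ be the $\prec_j$-smallest sampled pair other than $\xi_1,\dots,\xi_{j-1}$. The pivot of round $j$ is either a first-stage scenario or the $\prec_j$-smallest of $\xi_1,\dots,\xi_j$. By induction, $t_j$ and $y_{j+1}$ are functions of $\xi_1,\dots,\xi_j$. Define
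$$A_0=\Delta\times[0,1],\qquad A_j=\{\zeta\in A_{j-1}:\xi_j\prec_j\zeta\}.$$
The next lemma is the block argument of Tukey and Fraser.

**Lemma 7.** For $1\le j\le k$, $\Pr\{Q(A_j)<1-\epsilon\}=B_\epsilon^{N_2,j}$. $*$

*Proof.* Suppose that, given $\xi_1,\dots,\xi_{j-1}$, the other $n=N_2-j+1$ pairs, taken in their order of drawing, are independent with law $Q(\cdot\,|A_{j-1})$. This is true for $j=1$.

Under this conditioning the order $\prec_j$ is fixed, and ties have probability zero. By the probability integral transform, $W_j=Q(A_j)/Q(A_{j-1})$ is distributed as the largest of $n$ independent uniform variables. This law does not depend on the past.

The joint law of $\xi_j$ and the remaining pairs $\zeta_1,\dots,\zeta_{n-1}$ has density $n\prod_i\mathbb 1\{\xi_j\prec_j\zeta_i\}$ with respect to $Q(\cdot\,|A_{j-1})^n$. Given $\xi_j$ as well, the remaining pairs are therefore independent with law $Q(\cdot\,|A_j)$. This completes the induction.

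The same recursion generates uniform order statistics in decreasing order. Hence $Q(A_j)=W_1\cdots W_j$ is distributed as the $j$-th largest of $N_2$ uniform variables. That variable is below $1-\epsilon$ exactly when fewer than $j$ of them lie in $[1-\epsilon,1]$. □

If $(\delta,v)\in A_k$, then $T_\delta(y_j)\ge t_j$, and so $x_j\in\mathcal X_\delta$, for every $j\le k$. Thus
$$V(x^*)\le1-Q(A_k),$$
and the conditional probability of $V(x^*)>\epsilon$ is at most $B_\epsilon^{N_2,k}$. This proves (4) when $N_1=0$.

Now let $N_1\ge d$, and suppose $V(x^*_{N_1})\le\epsilon$. The event $E=\{Q(A_1)<1-\epsilon\}$ has probability $(1-\epsilon)^{N_2}$ and is contained in $\{Q(A_k)<1-\epsilon\}$.

On $E$, the point $x^*_{N_1}$ satisfies the constraint of $\xi_1$. Otherwise, every pair whose constraint contains $x^*_{N_1}$ would have a larger reach than $\xi_1$, giving $Q(A_1)\ge1-\epsilon$. Since $\xi_1$ has the smallest reach in the second sample, $x^*_{N_1}\in\mathcal F$. Hence $x^*=x_1=x^*_{N_1}$, and there is no failure on $E$.

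So, when $V(x^*_{N_1})\le\epsilon$, the conditional failure probability is at most $B_\epsilon^{N_2,k}-(1-\epsilon)^{N_2}$. This also holds if step (2) returns $0$, because $V(0)=0$. Averaging over the first stage and using (1),
$$\mathbb P^{N_1+N_2}\{V(x^*)>\epsilon\}\le B_\epsilon^{N_2,k}-(1-\epsilon)^{N_2}\big(1-B_\epsilon^{N_1,d}\big),$$
which is (4). □

### 4.2 Proof of Theorem 3(b)

Each $t_j$ is finite by Assumption 1, and $x_j\in\mathcal F$ by construction. For $N_1\ge d$, the smallest first-stage reach along $y_1$ is $G(x^*_{N_1})$. Therefore $x_1$ is the output of FAST.

Let $x$ satisfy (5). Put $g=G(x)$, $y=x/g$ and $s=\eta+\tau r/g$, so that $\|y_1-y\|^2\le ks^2$. Suppose, for a contradiction, that
$$t_j<\frac g{1+\tau}\qquad\text{for all }j\le k. \tag{8}$$

If $\Pi a_j=0$, then $a_j$ is a positive multiple of $-c$, and (3) gives $g\le t_j$. This contradicts (8), so $n_j=\Pi a_j$ is a unit vector.

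Write $\sigma_j=a_j^Ty_j\ge0$. Apply (3) to the points $rn_j$ and $g(y+\eta n_j)$, both of which lie in $\mathcal F$. With (8), we obtain
$$r\le\frac{g\sigma_j}{1+\tau},\qquad a_j^Ty+\eta\le\frac{\sigma_j}{1+\tau}.$$
The first inequality gives $s_j\ge s$. Since $y_j-y\in c^\perp$, the second gives
$$n_j^T(y_j-y)=\sigma_j-a_j^Ty\ge s_j.$$
Consequently,
$$\|y_{j+1}-y\|^2=\|y_j-y\|^2-2s_jn_j^T(y_j-y)+s_j^2\le\|y_j-y\|^2-s^2 .$$

After $k-1$ rounds, $\|y_k-y\|\le s$. We can thus write $g(y_k-y)=h_1+\tau h_2$ with $h_1\in\mathbb D(\eta g)$ and $h_2\in\mathbb D(r)$. By convexity,
$$\frac g{1+\tau}\,y_k=\frac1{1+\tau}(x+h_1)+\frac\tau{1+\tau}\,h_2\in\mathcal F .$$
Hence $t_k\ge g/(1+\tau)$, contradicting (8). □

### 4.3 Proof of Theorem 5 and Corollary 6

*Part (a).* The classical solution is $0$-accurate and satisfies (1). This covers the cases $d\le k$ and $N<k$.

Otherwise, run Iterated FAST with $N_1=0$, $N_2=N$, $y_1=(1,0)$ and $\eta=0$. Every robustly feasible $(t,u)$ with $t>0$ satisfies (5) with $r=1$, because $\|u\|\le\kappa\le\tau\sqrt k$. Theorem 3 gives the claim.

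The next lemma uses the fact that an algorithm cannot rule out having seen all of $\Delta$. It must then aim at the gain that the sampled constraints allow.

**Lemma 8.** Let $\mathcal X_0,\dots,\mathcal X_M$ satisfy the conditions defining $\mathcal P(d,\kappa)$, with $\mathcal X_i\subseteq\mathcal X_0$. For $S\subseteq\{1,\dots,M\}$, let $G_S$ be the largest gain on $\mathcal X_0\cap\bigcap_{i\in S}\mathcal X_i$.

Let $h\ge1$ and $0\le\ell<M$ be integers. Suppose that, whenever $|S|<h$ and $(1+\tau)G(x)\ge G_S$, the point $x$ lies in at most $\ell$ of the sets $\mathcal X_1,\dots,\mathcal X_M$. Then
$$\beta_\gamma(d,\kappa)\ge(1-\gamma e^{h-1})B_p^{N,h}\qquad\text{whenever }\ \frac{\epsilon M}{M-\ell}<p<1.\qquad *$$

*Proof.* Take a $\gamma$-accurate algorithm. Shuffling its input does not change its output law under independent sampling. We may therefore assume that this law does not depend on the order of the input.

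Fix a list $\omega\in\{0,\dots,M\}^N$ with $j<h$ nonzero entries. Let $S$ be the set of their values, and let $m_i$ be the multiplicity of $i$ in $\omega$. Consider the program whose uncertainty set consists of the indices in $\omega$, with probabilities $m_i/N$. It belongs to $\mathcal P(d,\kappa)$ and has robust gain $G_S$.

Put $\psi(n)=n^ne^{-n}/n!$, with $\psi(0)=1$. This function is decreasing and satisfies $\psi(n)\ge e^{-n}$. The program just defined produces a permutation of $\omega$ with probability
$$\frac{N!}{\prod_im_i!}\prod_i\Big(\frac{m_i}N\Big)^{m_i}=\frac{\psi(m_0)}{\psi(N)}\prod_{i\ge1}\psi(m_i)\ge e^{-j}.$$
By $\gamma$-accuracy, on input $\omega$ the output satisfies $(1+\tau)G(\hat x)\ge G_S$ with probability at least $1-\gamma e^{j}$.

Now give probability $1-p$ to index $0$, and $p/M$ to each other index. Under this law, any such output has $V(\hat x)\ge p(M-\ell)/M>\epsilon$. The sample has fewer than $h$ nonzero entries with probability $B_p^{N,h}$, and the claim follows. □

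*Part (b), $d\to\infty$.* Let $H=(2+\tau)(1+\kappa+\kappa^2)$ and $M=d-1$. Define
$$\mathcal X_0=\{(t,u):\|u\|\le\kappa,\ -1\le t\le H-\|u\|^2\},\qquad\mathcal X_i=\mathcal X_0\cap\{t\le1+u_i\}. \tag{9}$$
These sets contain $\mathbb D(1)$ and a neighborhood of the origin.

We have $G_\emptyset=H$, attained only at $u=0$. For $|S|=j\ge1$,
$$t\le1+\min_{i\in S}u_i\le1+\kappa/\sqrt j.$$
This value is attained, and only when $u_i=\kappa/\sqrt j$ on $S$ and $u_i=0$ elsewhere. So Assumption 1 holds and $G_S=1+\kappa/\sqrt j$.

Since $k-1<\kappa^2/\tau^2$, we have $G_S>1+\tau$ whenever $|S|<k$. Hence there is $\mu>0$, depending only on $\kappa$ and $\tau$, such that $(1+\tau)t\ge G_S$ forces $t\ge1+\mu$. Such a point can lie in $\mathcal X_i$ only if $u_i\ge\mu$ and $\|u\|\le\kappa$.

Lemma 8 therefore applies with $h=k$ and $\ell=\lfloor\kappa^2/\mu^2\rfloor$. Any $p\in(\epsilon,1)$ is allowed once $d$ is large. Let $d\to\infty$ and then $p\downarrow\epsilon$, and combine with part (a).

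*Part (b), $\kappa\to\infty$.* Fix $M\ge d$ and let $w=(1,0)$. Choose unit vectors $v_1,\dots,v_M$ such that any $d$ of $w,v_1,\dots,v_M$ are linearly independent. Set
$$\mathcal X_0=\{\|x\|\le\kappa\},\qquad\mathcal X_i=\mathcal X_0\cap\{|v_i^Tx|\le1\}.$$
All these sets contain the unit ball.

To check uniqueness, suppose that some subfamily has two optimal points. Their midpoint is interior to $\mathcal X_0$, so $w$ is a linear combination of the $v_i$ active there. These $v_i$ are orthogonal to the segment joining the two points, so there are at most $d-1$ of them. This contradicts the choice of the vectors.

For $|S|<d$, we have
$$G_S\ge\kappa\,\mathrm{dist}\big(w,\mathrm{span}\{v_i:i\in S\}\big),$$
which tends to infinity with $\kappa$. The points that satisfy at least $d$ of the inequalities $|v_i^Tx|\le1$ form a bounded set independent of $\kappa$. For large $\kappa$, Lemma 8 thus applies with $h=d$ and $\ell=d-1$. Given $p\in(\epsilon,1)$, choose $M$ large enough for $p$ to be allowed. Let $\kappa\to\infty$ and then $p\downarrow\epsilon$, and combine with part (a).

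*Part (c).* Take $\mathcal X_0$ from (9) and $\mathcal X_1=\mathcal X_0\cap\{t\le1-\|u\|^2\}$. Lemma 8 with $M=h=1$, $\ell=0$ and $p\downarrow\epsilon$ gives the first claim.

For the second, let $m=\min\{d,k\}-1$, and assume $m\ge1$. Draw independent uniform signs $b_1,\dots,b_m$. Give probability $1-3\epsilon$ to $\mathcal X_0$, and $3\epsilon/m$ to each set $\mathcal X_0\cap\{t\le1+b_iu_i\}$. The robust gain is $1+\kappa/\sqrt m>1+\tau$, so the output has $t>1$ with probability at least $\frac12$.

By Markov's inequality, at least $m/4$ of the signs are observed with probability at most $12\epsilon N/m$. Given the sample and the output, the unobserved signs are still independent and uniform. If $t>1$, constraint $i$ is violated whenever $b_iu_i\le0$. By symmetry under reversal of all unobserved signs, at least half of the unobserved constraints are then violated with conditional probability at least $\frac12$.

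If more than $3m/4$ signs are unobserved, this gives $V(\hat x)\ge\frac98\epsilon$. Hence, for some choice of signs,
$$\Pr\{V(\hat x)>\epsilon\}\ge\frac12\Big(\frac12-\frac{12\epsilon N}m\Big).$$
The right-hand side exceeds $\frac18$ when $N<m/(48\epsilon)$. □

*Corollary 6.* Sufficiency follows from the proof of part (a). Each of the finitely many smaller values of $N$ has $B_\epsilon^{N,k}>\beta$. By part (b), each of them has $\beta_0(d,\kappa)>\beta$ for all large $d$. □

## 5. AN EXAMPLE

### 5.1 Uncertain program

This example can be followed by hand. It shows how the iteration repairs a misleading first stage. Let $x=(t,u)\in\mathbb R\times\mathbb R^{199}$, $G(x)=t$, and
$$\mathcal X_0=\Big\{t\le1-\frac{\|u-3e_1\|^2}{900}\Big\},\qquad\mathcal X_1=\mathcal X_0\cap\{t+u_1\le1\},$$
where $e_1$ is the first coordinate vector of $\mathbb R^{199}$. Take $\epsilon=10^{-6}$ and $\beta=10^{-9}$. The set $\mathcal X_1$ has probability $2\epsilon$, and $\mathcal X_0$ has the remaining probability. The robust gain is about $0.9901$.

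### 5.2 FAST vs Iterated FAST

Both algorithms use $N_1=20d=4000$. FAST needs $N_2\approx2.1\cdot10^7$. For Iterated FAST with $k=9$, $\tau=0.2$ and $\eta=0$, formula (7) gives $N_2\approx4.7\cdot10^7$. The classical bound (1) asks for about $3\cdot10^8$ scenarios.

### 5.3 Results

With probability above $0.99$, the set $\mathcal X_1$ is absent from the first sample and present in the second. On this event $x^*_{N_1}=(1,3e_1)$, and FAST returns a gain of $0.25$.

The directions of Iterated FAST have the form $y_j=(1,z_je_1)$, with $z_1=3$. While the inequality $t+u_1\le1$ stops the detuning, the update reads
$$1+z_{j+1}=\frac{1+z_j}{1.2}.$$
Thus $t_j=1.2^{j-1}/4$ for $j\le8$. The ninth detuning is stopped by the quadratic constraint and returns a gain of about $0.9895$.
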